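# A Compact LP for Finite Horizon Constrained Risk MDPs with Many Independent Agents

Claude

*Autonomous unpublished manuscript*

***Abstract*—A constrained risk Markov decision process (MDP) minimizes the expected exponential of the total cost while keeping expected resource consumption within a budget. The known linear program (LP) for it can be exponentially large in the horizon and in the number $N$ of agents. For risk averse problems we show that a much smaller LP determines the optimal exponent. It is the ordinary occupation measure LP with one extra inequality per time slot. For independent, possibly different, finite agents, its size is linear in $N$ and in the horizon. With bounded costs and strictly feasible budgets, it gives a feasible policy whose certainty equivalent is within $O(\sqrt{N\log N})$ of the optimum over all history dependent policies. Here the horizon and the budget slack per agent are fixed. The bound is uniform in the risk parameter, and as a uniform bound its order is sharp. The error is $O(1)$ for identical agents with fixed, non-degenerate data, while no LP of polynomial size is exact in general. We also find the optimal failure exponent of power constrained two-hop Delay Tolerant Networks, for all but finitely many budgets. With ON-OFF power, outside boundary cases, we find the optimal failure probability up to a constant factor, and identify a regime in which all Markov policies lose an exponential factor.**

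## I. Introduction

A risk sensitive MDP replaces the expected total cost $E[R]$ of a linear MDP by $E[e^{\gamma R}]$. With $\gamma>0$, this criterion gives large weight to rare and expensive trajectories. Without constraints it is solved by Dynamic Programming (DP) [2]. Linear MDPs with expected resource constraints are solved by an LP in the state-action probabilities [3]. The two methods do not combine easily, because the objective may be governed by rare trajectories while the constraints are governed by typical ones.

Kumar, Kavitha and Hemachandra [1] obtained an exact LP for the combined problem by adding the accumulated cost to the state (see [4] for this device with general utilities). The new component can take exponentially many values in the horizon. In [5] the method is extended to discounted problems by truncation, and [6] studies long run problems with exponential constraints. All these formulations use the state of the whole system. For $N$ different agents it takes exponentially many values in $N$, even if the accumulated cost is rounded.

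For risk neutral systems of many agents, small LP relaxations are well understood (e.g., [7], [8], [9]). The risk aware bandits of [10] apply a utility to each agent separately, so their objective is still additive. Many agent limits of an exponential criterion are obtained in [11], without expected resource constraints. We know of no LP of polynomial size that gives the correct exponent for the problem of [1] in a large system.

In this paper we construct such an LP for independent agents that share the objective and the budgets. The main quantity is the *exposure*: the cost paid so far plus the Q-factor of the unconstrained risk MDP. Our results are as follows.

(i) In every finite MDP, the constrained problem is equivalent to keeping the exposure below a level with high probability, up to logarithmic terms and a small change of budget (Theorem 1). Rare events thus enter only through the unconstrained DP.

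(ii) For independent agents it suffices to bound the mean exposure in each slot, and this is a linear condition. The resulting LP has $NT|\mathcal X||\mathcal A|+1$ variables, where $T$ is the horizon. Under strict feasibility, we bound its error independently of $\gamma$ and of the numbers of states, actions and constraints (Theorem 2).

(iii) The dependence of this bound on $N$ is sharp, and exact LPs can require size $2^{\Omega(T/\log T)}$ (Theorem 3).

We then turn to the Delay Tolerant Network (DTN) problem of [1], [14], which motivated the constrained model. It was solved numerically in [1] for a few relays. We solve it asymptotically for many relays (Theorems 4 and 5).

Our policies follow a nominal plan and switch to a safe policy when needed. This idea appears in beyond worst-case synthesis [12]. Spending heavily on rare events under an average power constraint is also familiar from feedback coding [13]. The new points here are the exposure LP and its matching bounds for the exponential criterion. Other borrowed techniques are credited where they are used.

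Section II gives the model and the main results, and Section III treats DTNs. Sections IV, V and VI prove Theorems 1, 2 and 3. The remaining proofs are in the Appendix.

*Notation:* Capital letters $X_t,A_t$ denote the random state and action. Agents are indexed by $i$, constraints by $k$, and slots by $t$ or $j$. Logarithms are natural, and $\Phi$ is the standard normal distribution function.

## II. Risk MDP framework and Main Results

Consider an MDP with finitely many states and actions, slots $t=0,\dots,T-1$, and a fixed initial state $x_0$. It has transition probabilities $p_t(x'|x,a)$, running costs $r_t(x,a)$ and terminal cost $r_T(x)$. A policy $\Pi$ may use the entire history and private randomization. For $\gamma>0$, let

$$R=\sum_{t<T}r_t(X_t,A_t)+r_T(X_T),\qquad J(\Pi)=E^\Pi[e^{\gamma R}],\qquad \tilde J(\Pi)=\gamma^{-1}\log J(\Pi).$$

We call $\tilde J$ the certainty equivalent.

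### A. Dynamic Programming

The unconstrained problem is solved by $V_T=r_T$ and

$$Q_t(x,a)=r_t(x,a)+\frac1\gamma\log\sum_{x'}p_t(x'|x,a)e^{\gamma V_{t+1}(x')},\qquad V_t(x)=\min_aQ_t(x,a).\tag{1}$$

The *greedy* policy chooses a minimizer in every slot. Define the exposure and its maximum by

$$S_t=\sum_{j<t}r_j(X_j,A_j)+Q_t(X_t,A_t),\qquad S^*=\max_{t<T}S_t.\tag{2}$$

Thus $S_t$ is the conditional certainty equivalent of the total cost if all actions after slot $t$ are greedy.

### B. Constrained Risk MDP

Let $F_k=\sum_{t<T}f^k_t(X_t,A_t)$ be the consumption of resource $k$. The problem is

$$C(B)=\inf\big\{\tilde J(\Pi):\ E^\Pi[F_k]\le B_k\text{ for }k=1,\dots,K\big\}.\tag{3}$$

For $K=1$, the augmented LP of [1] computes $e^{\gamma C(B)}$. A scalar added to $B$ is added to each coordinate.

### C. Main Results

*1) Reduction to typical trajectories:* Given $\Pi$ and a level $z$, define the *guarded* policy $\Pi^z$ as follows. In each slot it draws the action proposed by $\Pi$, and uses it if the resulting exposure is at most $z$. Otherwise it raises an alarm, and acts greedily in this slot and in all later slots.

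For $0<\eta<1$, let $q_\eta(\Pi)$ be the least $z$ with $P^\Pi(S^*>z)\le\eta$.

**Theorem 1:** In any finite MDP with $\gamma>0$, every policy $\Pi$ has the following properties.

(a) $E^\Pi[e^{\gamma S_t}]\le J(\Pi)$ for all $t$, and $q_\eta(\Pi)\le\tilde J(\Pi)+\gamma^{-1}\log(1/\eta)$.

(b) If $z\ge V_0(x_0)$, then $\tilde J(\Pi^z)\le z+\gamma^{-1}\log T$. The trajectories of $\Pi$ and $\Pi^z$ can be coupled to agree outside an event of probability $P^\Pi(S^*>z)$.

Consequently, if $0\le F_k\le\bar F$ on every trajectory, then

$$C(B+\eta\bar F)-\frac{\log T}{\gamma}\ \le\ \inf_{\Pi\text{ feasible for }B}q_\eta(\Pi)\ \le\ C(B)+\frac{\log(1/\eta)}{\gamma}.\tag{4}$$ ■

*2) LP for independent agents:* Now let the system consist of $N$ agents, each with state space $\mathcal X$ and action space $\mathcal A$. Agent $i$ has its own initial state $x_{i,0}$, transitions $p_{i,t}$, costs $r_{i,t}$ and consumptions $f^k_{i,t}$. Every combination of actions is allowed. Given the states and actions, the agents move independently. Costs and consumptions add over the agents, and the policies in (3) observe all agents.

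We take zero terminal cost, since a terminal cost can be charged in an extra slot. We normalize by

$$0\le r_{i,t},\,f^k_{i,t}\le h_t\le1,\qquad \sum_{t<T}h_t\le H,\qquad 1\le H\le T.$$

One can always use $h_t=1$ and $H=T$. Let $Q_{i,t}$ be given by (1) for agent $i$ alone.

Exposure Linear Program:

$$z^*(B)=\min_{z,\ \mathbf y\ge0}\ z\tag{5}$$

subject to the following, for all $i,x',k$ and all relevant $t$:

$$\sum_ay_{i,0}(x',a)=1_{\{x'=x_{i,0}\}},\qquad \sum_ay_{i,t+1}(x',a)=\sum_{x,a}p_{i,t}(x'|x,a)\,y_{i,t}(x,a),\tag{6}$$

$$\sum_{i,t,x,a}f^k_{i,t}(x,a)\,y_{i,t}(x,a)\le B_k,\tag{7}$$

$$\sum_{i,x,a}\Big[\sum_{j<t}r_{i,j}(x,a)\,y_{i,j}(x,a)+Q_{i,t}(x,a)\,y_{i,t}(x,a)\Big]\le z.\tag{8}$$

Let $\Pi_{\mathbf y}$ be the policy in which the agents act independently, agent $i$ choosing $a$ in state $x$ at slot $t$ with probability proportional to $y_{i,t}(x,a)$. The choice is arbitrary in states of zero mass.

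We use the following strict feasibility condition.

**(S)** For some $s\in(0,1]$, there is a policy with $E[F_k]\le B_k-sNH$ for all $k$.

Let $\delta\in[0,1]$ satisfy $p_{i,t}(x'|x,a)\ge\delta\,p_{i,t}(x'|\tilde x,\tilde a)$ for all arguments. The value $\delta=0$ is always allowed. With $1/0=\infty$, put

$$\sigma=\sqrt N\,\min\{H,\ \sqrt T/\delta^2\},\qquad \ell=\log(NT^2/s).$$

**Theorem 2:** Consider $N$ independent agents as above and any $\gamma>0$.

(a) $z^*(B)\le C(B)$.

(b) Assume (S), and let $(\mathbf y,z')$ solve LP (5) with budget $B-s$. Let $\hat\Pi$ be $\Pi_{\mathbf y}$ guarded at level $z'+\sigma\sqrt{\ell/2}$. If $\gamma^2\sigma^2\le8\log T$, omit the guard. Then $\hat\Pi$ satisfies the budget $B$, and

$$C(B)\le\tilde J(\hat\Pi)\le z^*(B)+1+\sigma\sqrt{\ell}.\tag{9}$$

(c) Let the agents be identical, with a common initial state. Fix their data, $\gamma$ and $b=B/N$, and assume (S). Suppose the one agent LP with budget $b$ has an optimal solution $\mathbf y$ that is *non-degenerate*: for every $t\ge1$ at which (8) is tight, there are $x,a,a'$ with

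$$y_t(x,a)>0,\qquad y_t(x,a')>0,\qquad Q_t(x,a)\ne Q_t(x,a').$$

Then $C(B)=z^*(B)+O(1)$ as $N\to\infty$. That is, the LP determines the optimal value of $E[e^{\gamma R}]$ up to a constant factor. ■

Total costs are on the scale $NH$, while the error in (9) is at most $1+H\sqrt{N\ell}$. The bound is also useful for one agent with a long horizon: for fixed $\delta,s>0$ it is $O(\sqrt{T\log T})$.

*3) Limits of LP formulations:* The first two parts of the next theorem show that (9) has the right order in $N$ and that the agents must be coordinated. The last part concerns exact LPs.

**Theorem 3:** There is a family of systems of identical agents, indexed by $N$ and $\gamma$, with $T=|\mathcal X|=|\mathcal A|=2$, $K=1$ and $s=1/4$, for which (a) and (b) hold.

(a) If $\gamma=N^{-1/4}$, then $C(B)-z^*(B)\ge\sqrt{N\log N}/200$ for large $N$. If $\gamma>0$ is fixed, then $C(B)-z^*(B)\ge\sqrt N/200$ for large $N$.

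(b) Every feasible policy in which each agent uses only its own history and independent randomization has $\tilde J\ge z^*(B)+N\gamma^{-1}\log\cosh(\gamma/4)$.

(c) For infinitely many $T$, there is an MDP with one state, actions $\{0,1\}$ and costs in $[0,1]$ with the following property. For every $\gamma>0$, any polyhedron that has

$$\big\{(E^\Pi[A_0],\dots,E^\Pi[A_{T-1}],w):\ \Pi\text{ a policy},\ w\ge J(\Pi)\big\}\tag{10}$$

as a linear image needs $2^{\Omega(T/\log T)}$ inequalities. ■

By an *exact LP* we mean such a description of (10), to which arbitrary budget rows can be appended. The LP of [1] provides one with $O(2^T)$ inequalities. Its size is therefore optimal up to a logarithmic factor in the exponent.

### D. Comparison with Linear MDPs

Define the regret and the risk premium of an action by

$$g_t(x,a)=Q_t(x,a)-V_t(x),\qquad d_t(x,a)=Q_t(x,a)-r_t(x,a)-\sum_{x'}p_t(x'|x,a)V_{t+1}(x').$$

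Both are nonnegative, the second by Jensen's inequality. Telescoping (2) gives

$$E[S_t]=V_0(x_0)+\sum_{j\le t}E[g_j]-\sum_{j<t}E[d_j].$$

So the price of the constraints in LP (5) is the largest excess of accumulated regret over accumulated premium. A risk that has passed without harm releases its premium, and later resource-saving actions can spend it. As $\gamma\to0$ the premiums vanish. Only the last inequality in (8) then matters, and we recover the classical LP [3].

The risk seeking case $\gamma<0$ needs no LP at this accuracy. Use the greedy policy with probability $s$, and the policy in (S) otherwise. This is feasible and costs at most $V_0(x_0)+|\gamma|^{-1}\log(1/s)$.

## III. Power constrained Delay Tolerant Networks

We use the two-hop model of [1], [14]. There are $N$ relays, of which $X_t$ carry the message at time $t$, and we take $X_0=0$. In slot $t$ the source chooses a contact rate $A_t$ from $0=\lambda_0<\dots<\lambda_M$. Each remaining relay then receives the message independently with probability $1-e^{-A_t}$. For constants $\nu,\beta>0$, the least failure probability is

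$$P_f^*=\inf\Big\{E^\Pi\big[e^{-\nu\sum_{t=0}^TX_t}\big]:\ E^\Pi\Big[\sum_{t<T}A_t^\beta\Big]\le B\Big\}.\tag{11}$$

This is (3) with $\gamma=1$ and $r_t=-\nu x$. One action serves all the relays, so we work from Theorem 1. Throughout this section $N\to\infty$ with all other parameters fixed. The proofs are in the Appendix.

### A. Optimal failure exponent

Put $u_T=1$ and

$$u_t(\lambda)=(1-e^{-\lambda})e^{-\nu(T-t)}+e^{-\lambda}u_{t+1},\qquad u_t=u_t(\lambda_M).$$

For a fixed schedule $\mathbf a=(a_0,\dots,a_{T-1})$, let $\mathcal P(\mathbf a)=\sum_ta_t^\beta$, let $m_t=1-\exp(-\sum_{j<t}a_j)$, and define

$$I(\mathbf a)=\min_{t<T}\Big\{\nu\sum_{j<t}m_j+\nu(T+1-t)m_t-(1-m_t)\log u_t(a_t)\Big\}.$$

**Theorem 4:** If $B>0$ is not one of the finitely many numbers $\mathcal P(\mathbf a)$, then

$$\log P_f^*=-N\max_{\mathcal P(\mathbf a)\le B}I(\mathbf a)+O(\sqrt N).$$ ■

### B. ON-OFF control

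Let the only rates be $0$ and $\lambda$. Write $B=(n+\theta)\lambda^\beta$, and assume that $n\in\{1,\dots,T-1\}$ and $0<\theta<1$.

Let $G$ be geometric on $\{1,2,\dots\}$ with success probability $1-e^{-\lambda}$. Denote the mean and variance of $\nu(T+1-G)1_{\{G\le j\}}$ by $\mu_j$ and $\sigma_j^2$. With unlimited power the failure probability is $e^{-NI_{\rm full}}$, where $I_{\rm full}=-\log u_0$.

For a source that has been ON in slots $0,\dots,j-1$, define

$$Z_j=\nu\sum_{t<j}X_t+\nu(T+1-j)X_j,\qquad \Delta_j=e^{-Z_j}\big(1-\varphi_j^{\,N-X_j}\big),$$

where $\varphi_j=e^{-\lambda}+(1-e^{-\lambda})e^{-\nu(T-j)}$. Here $e^{-Z_j}$ is the conditional failure probability if the source stops now, and $\Delta_j$ is the expected gain from one more slot.

**Theorem 5:** Under these assumptions the following hold.

(a) For every $N$, an optimal policy stays ON until $\Delta_j$ falls below a constant threshold, and is OFF afterwards. It randomizes only over how ties are treated.

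(b) If $\mu_n>I_{\rm full}$, then $P_f^*=(1+O(e^{-cN}))\,e^{-NI_{\rm full}}$ for some $c>0$.

(c) If $\mu_n<I_{\rm full}$, then

$$\log P_f^*=-N\mu_n-\sigma_n\Phi^{-1}(\theta)\sqrt N-\tfrac12\log N+O(1).$$

(d) If $\mu_n<I_{\rm full}$ and $n\ge2$, there is $c>0$ such that, for large $N$, every feasible policy that is Markov in $X_t$ fails with probability at least $e^{cN}P_f^*$. The same holds for feasible mixtures of Markov policies. ■

Both regimes occur. If $\nu(1-e^{-\lambda})>\lambda$, then $\mu_1>\lambda T\ge I_{\rm full}$. An average budget of slightly more than one slot is then asymptotically as good as unlimited power. For small $\nu$ we have $I_{\rm full}=\mu_T-O(\nu^2)$, and (c) applies.

The exponent $\mu_n$ is what one obtains by replacing $X_t$ with its mean, as in fluid models [15]. By Jensen's inequality it is too optimistic for a fixed schedule. Part (c) shows that feedback attains it.

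### C. Comparison with soft constraints

The soft constraint method of [14] puts a power penalty in the exponent and returns a Markov policy. The tables in [1], for three or four relays, show gains of up to about 26% from solving (11) directly. In the regime of Theorem 5(d), the ratio of the failure probabilities grows exponentially in $N$, even after mixing over penalty weights. For the same reason, a policy read from the LP of [1] must keep its dependence on the accumulated cost.

## IV. Proof of Theorem 1

Let $\mathcal F_t$ be the history up to and including $A_t$. Put $U_t=\sum_{j<t}r_j(X_j,A_j)+V_t(X_t)$. Then $U_t\le S_t$ for $t<T$ and $U_T=R$. By (1),

$$E^\Pi[e^{\gamma U_{t+1}}\mid\mathcal F_t]=e^{\gamma S_t}.\tag{12}$$

So $e^{\gamma S_t}$ is a submartingale whose last term has mean $J(\Pi)$. This gives the first claim in (a). Doob's inequality gives $P^\Pi(S^*>z)\le J(\Pi)e^{-\gamma z}$, which is the second.

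For (b), generate a trajectory of $\Pi$. Let $\tau$ be the first $t$ with $S_t>z$, and let $\tau=T$ if there is none. The guarded policy follows this trajectory up to the state $X_\tau$ and is greedy from there. This is the required coupling, and it shows that $J(\Pi^z)=E^\Pi[e^{\gamma U_\tau}]$.

For $t\ge1$, the event $\{\tau\ge t\}$ belongs to $\mathcal F_{t-1}$, and on it $S_{t-1}\le z$. By (12),

$$E[e^{\gamma U_t};\tau=t]\le E[e^{\gamma U_t};\tau\ge t]=E[e^{\gamma S_{t-1}};\tau\ge t]\le e^{\gamma z}P(\tau\ge1).$$

Also $U_0=V_0(x_0)\le z$. Summing over $t$ gives

$$J(\Pi^z)\le e^{\gamma z}\big(P(\tau=0)+TP(\tau\ge1)\big)\le Te^{\gamma z}.$$

The right inequality in (4) follows from (a). For the left one, guard a feasible $\Pi$ at the level $q_\eta(\Pi)$, which is at least $V_0(x_0)$. This raises each expected consumption by at most $\eta\bar F$. ■

## V. Proof of Theorem 2

*Approach*

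Step 1 maps every feasible policy to a point of the LP. Step 2 creates a small reserve of resources. Step 3 shows that the alarm is rare enough to be paid from this reserve. Step 4 uses feedback to remove the fluctuations in the non-degenerate case.

*Step 1: From policies to the LP*

The agents move independently and their actions can be chosen separately. Backward induction in (1) therefore shows that the Q-factor of the system is $\sum_iQ_{i,t}(x_i,a_i)$.

For a feasible policy $\Pi$, let $y_{i,t}(x,a)=P^\Pi(X_{i,t}=x,A_{i,t}=a)$. These numbers satisfy (6) and (7), and the left side of (8) equals $E^\Pi[S_t]$. By Theorem 1(a) and Jensen's inequality, this is at most $\tilde J(\Pi)$. This proves part (a).

*Step 2: Tightening the budget*

Let $\mathbf y^*$ be optimal for budget $B$, and let $\mathbf y^\circ$ come from the policy in (S). For $0\le\alpha\le1$, mix them with weight $\alpha/(NH)$ on $\mathbf y^\circ$. The mixture satisfies (6), and it satisfies (7) with budget $B-\alpha s$. The left side of (8) always lies in $[0,NH]$. Hence

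$$z^*(B-\alpha s)\le z^*(B)+\alpha.\tag{13}$$

In particular, $z'\le z^*(B)+1$.

*Step 3: From the LP to a policy*

By (6) and induction on $t$, the state-action probabilities of $\Pi_{\mathbf y}$ equal $\mathbf y$. Under this policy $E[F_k]\le B_k-s$ and $E[S_t]\le z'$. In particular, $z'\ge V_0(x_0)$. The next lemma is proved in the Appendix.

**Lemma 1:** Under $\Pi_{\mathbf y}$, we have $E[e^{u(S_t-E[S_t])}]\le e^{u^2\sigma^2/8}$ for all $t<T$ and all real $u$. ■

Note that $\ell\ge2\log T$. Suppose first that $\gamma^2\sigma^2\le8\log T$. The terminal cost is zero, so $R=S_{T-1}$. Lemma 1 gives

$$\tilde J(\Pi_{\mathbf y})\le z'+\gamma\sigma^2/8\le z'+\sigma\sqrt\ell/4.$$

Otherwise $\gamma^{-1}\log T\le\sigma\sqrt\ell/4$. Let $z=z'+\sigma\sqrt{\ell/2}$. Lemma 1, Chernoff's bound and a union bound give

$$P^{\Pi_{\mathbf y}}(S^*>z)\le Te^{-\ell}=\frac{s}{NT}.$$

Since $0\le F_k\le NH\le NT$, guarding adds at most $s$ to each expected consumption. Thus $\hat\Pi$ is feasible. By Theorem 1(b),

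$$\tilde J(\hat\Pi)\le z'+\Big(\frac1{\sqrt2}+\frac14\Big)\sigma\sqrt\ell.$$

Together with Step 2, this proves part (b).

*Step 4: Non-degenerate systems*

We adapt the linear feedback used for risk neutral problems in [8], [9]. Let $\zeta$ be the value of the one agent LP, and let $\pi$ be the policy defined by $\mathbf y$. Averaging over agents shows that $z^*(B)=N\zeta$.

Let $Y_t(x)$ and $Y_t(x,a)$ count the agents in each state and in each state-action pair. Choose the actions in slot $t$ as follows.

1. Start with the real numbers $Y_t(x)\pi_t(x,a)$.
2. If $t\ge1$ is tight, transfer mass between the two actions given by non-degeneracy so that $S_t=N\zeta$. The amount is uniquely determined, because their Q-factors differ.
3. Round to integers, preserving each $Y_t(x)$.

If the transfer produces a negative number, choose the actions arbitrarily instead.

For $t\ge1$, define the transition noise

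$$\xi_t(x')=Y_t(x')-\sum_{x,a}p_{t-1}(x'|x,a)Y_{t-1}(x,a).$$

It has mean zero. Given the past, it is a centered sum of $N$ independent indicators. By Hoeffding's inequality, for fixed $\varepsilon>0$ the event $\mathcal E=\{\max_{t,x}|\xi_t(x)|\le\varepsilon N\}$ has probability $1-e^{-\Omega(N)}$.

The first two operations are linear in the deviations of the counts from $N\mathbf y$, and the third changes each count by at most one. For small $\varepsilon$ and large $N$, induction on $t$ shows that on $\mathcal E$ no negative number occurs and

$$Y_t(\cdot,\cdot)-Ny_t=\Lambda_t(\xi_1,\dots,\xi_t)+O(1),\tag{14}$$

where the linear maps $\Lambda_t$ do not depend on $N$. Nonnegativity holds because both adjusted entries of $y_t$ are positive.

Take $\varepsilon$ small enough that, on $\mathcal E$, the slack slots have $S_t\le N\zeta$. Slot 0 and the tight slots have $S_t\le N\zeta+O(1)$. Outside $\mathcal E$, both the deviation and the linear term in (14) are $O(N)$. Taking expectations therefore gives $E[Y_t(\cdot,\cdot)]=Ny_t+O(1)$.

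Now guard this policy at level $N\zeta+O(1)$, so that there is no alarm on $\mathcal E$. By Theorem 1(b), the guarded policy has cost at most $N\zeta+c_0$ and expected consumptions at most $Nb_k+c_0$, with $c_0$ independent of $N$.

It remains to remove the excess consumption. Averaging $\mathbf y^\circ$ over agents gives a one agent policy with consumptions at most $b_k-sH$. Let $N_0=\lceil c_0/(sH)\rceil$ agents use it, and apply the construction above to the other $N-N_0$ agents. The result is feasible and costs at most $N\zeta+c_0+N_0H$. ■

*Remark (infinite horizon):* Suppose costs and consumptions in $[0,1]$ are discounted by a factor $\rho<1$, as in [5]. Put $H=1/(1-\rho)$ and assume (S). Truncate at $T=\lceil H\log(3NH/s)\rceil$, so that each omitted tail is at most $s/2$. The truncated LP value $z^*(B)$ is a lower bound on the infinite horizon optimum.

Apply Theorem 2(b) with budget $B-s/2$ and slack $s/2$, and continue arbitrarily after slot $T-1$. This policy is feasible. By (13), its cost is within $2+H\sqrt{N\log(2NT^2/s)}$ of the optimum.

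## VI. Proof of Theorem 3

*Step 1: The example*

Let $d=\gamma^{-1}\log\cosh(\gamma/4)$, so that $0<d\le\min\{1/4,\gamma/32\}$. In each of two slots, an agent either *spends* one unit of resource or *saves* it.

- In slot 0, saving costs 1 and spending costs 0.
- The next state $X\in\{0,1\}$ is a fair coin, whatever the action.
- In slot 1, saving costs $X/2+d$ and spending costs $X/2$.

The budget is $B=N/2$. Saving in both slots verifies (S) with $H=2$ and $s=1/4$.

Let $N/2+\Gamma$ agents save in slot 0, and let $L$ agents spend in slot 1. Put $W=\sum_i(X_i/2-1/4)$, which is independent of $\Gamma$. The constraint reads $E[L]\le E[\Gamma]$. The certainty equivalent of $X/2$ is $1/4+d$. So, with $z^*=N(3/4+d)$,

$$S_0=z^*+\Gamma,\qquad S_1=R=z^*+\Gamma+W-dL.\tag{15}$$

Feasibility forces $E[\Gamma]\ge0$, and $E[\Gamma]=E[L]=0$ is possible. Hence $z^*(B)=z^*$.

*Step 2: Part (a)*

Let $D$ be the claimed lower bound. In both cases $\gamma D\to\infty$. Suppose that a feasible policy has $\tilde J\le z^*+D$.

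Theorem 1(a) gives $E[e^{\gamma\Gamma}]\le e^{\gamma D}$, and so $0\le E[L]\le E[\Gamma]\le D$. Since $\Gamma^+\le D+e^{\gamma(\Gamma-D)}/\gamma$, we have $E[\Gamma^-]\le E[\Gamma^+]\le2D$ for large $N$. Markov's inequality now gives

$$P(\Gamma\ge-4D)\ge\tfrac12,\qquad P(R>z^*+2D)\le e^{-\gamma D}.$$

If $\Gamma\ge-4D$, $W\ge12D$ and $R\le z^*+2D$, then (15) gives $dL\ge6D$. Using $E[L]\le D$ and the independence of $\Gamma$ and $W$, we obtain

$$d\ \ge\ 3P(W\ge12D)-6e^{-\gamma D}.\tag{16}$$

The standard deviation of $W$ is $\sqrt N/4$. For fixed $\gamma$ and $D=\sqrt N/200$, the right side of (16) tends to $3(1-\Phi(0.24))>1$. This contradicts $d\le1/4$.

For the other case, recall that the tail of a standardized binomial variable at $x$ is asymptotic to $1-\Phi(x)$ when $x\to\infty$ and $x=o(N^{1/6})$ [20, Vol. I, Ch. VII]. With $\gamma=N^{-1/4}$ and $D=\sqrt{N\log N}/200$, the right side of (16) is therefore $N^{-0.0288+o(1)}$. This contradicts $d\le N^{-1/4}/32$.

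*Step 3: Part (b)*

The agents are now independent, so $\tilde J$ is the sum of their certainty equivalents. For one agent, let $\chi$ indicate saving in slot 0, and let $\chi'$ indicate spending in slot 1. Its cost is $\chi+X/2+d-d\chi'$.

Change the measure by the density $e^{\gamma X/2}/E[e^{\gamma X/2}]$. This density is at most 2 and is independent of $\chi$. Jensen's inequality under the new measure shows that the certainty equivalent is at least

$$1/4+2d+E[\chi]-2dE[\chi'].$$

Summing over the agents gives $\tilde J\ge z^*+dN+E[\Gamma]-2dE[L]\ge z^*+dN$.

*Step 4: Part (c)*

Göös, Jain and Watson [16] construct bounded degree graphs on $v$ vertices such that every extended formulation of the independent set polytope has $2^{\Omega(v/\log v)}$ inequalities. We encode such a graph in a single equation, as is done for knapsack polytopes in [17].

Use one slot for each vertex and one for each edge, so that $T=\Theta(v)$. Number the edges $e_1,e_2,\dots$, and let $e_j$ have endpoints $v_j,v_j'$. Choose the costs so that an action sequence $\mathbf a\in\{0,1\}^T$ has total cost

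$$R(\mathbf a)=c\sum_j4^j\,(a_{v_j}+a_{v_j'}+a_{e_j}),$$

with $c>0$ small enough that all coefficients lie in $[0,1]$. Let $R_0=c\sum_j4^j$. By uniqueness of base 4 expansions, $R(\mathbf a)=R_0$ exactly when every bracket equals one. The vertex coordinates of these sequences are exactly the indicators of the independent sets.

Policies can produce any distribution on $\{0,1\}^T$. So (10) is the convex hull of the points $(\mathbf a,e^{\gamma R(\mathbf a)})$, plus the upward ray. The linear inequality

$$w\ge e^{\gamma R_0}\big(1+\gamma(R(\mathbf a)-R_0)\big)$$

is valid for this set. By strict convexity of the exponential, the face it defines is the convex hull of those points with $R(\mathbf a)=R_0$. This face projects onto the independent set polytope. Taking a face adds only an equation to an extended formulation, and projecting adds nothing. The bound of [16] therefore applies to (10). ■

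## VII. Conclusions and Future Directions

The constrained risk averse MDP separates approximately into an unconstrained DP, which accounts for rare events, and a problem about typical trajectories. For independent agents with strictly feasible budgets, the second problem is an LP of linear size, and its worst case error over all risk parameters has order $\sqrt{N\log N}$. For DTNs, the same separation gives the optimal failure exponent for all but finitely many budgets.

Several questions remain. For fixed $\gamma$, our upper and lower bounds on the LP error differ by a factor $\sqrt{\log N}$. Theorem 1 also covers interacting agents, but their Q-factors need not be additive, and we have no compact LP for them. Problems with several exponential criteria need a further idea, since the criteria may disagree about the action to take after an alarm.

## VIII. Appendix

**Proof of Lemma 1:** Under $\Pi_{\mathbf y}$, the exposure is a sum of $N$ independent terms in $[0,H]$. Hoeffding's lemma gives the bound with $\sigma^2=NH^2$.

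Now let $\delta>0$. Fix an agent, drop its index, and write $\mathrm{sp}(v)=\max v-\min v$. Let $p,\tilde p$ be two rows of $p_t$. For a function $v$, let $p^u$ be the probability vector proportional to $pe^{uv}$, and define $\tilde p^u$ likewise. Then $p^u\ge\delta^2\tilde p^u$, so the means of $v$ under $p^u$ and $\tilde p^u$ differ by at most $(1-\delta^2)\,\mathrm{sp}(v)$. Also

$$\frac1\gamma\log\sum_xp(x)e^{\gamma v(x)}=\frac1\gamma\int_0^\gamma\sum_xp^u(x)v(x)\,du.$$

Hence $\mathrm{sp}(V_t)\le\mathrm{sp}(Q_t)\le1+(1-\delta^2)\,\mathrm{sp}(V_{t+1})$. By induction, $\mathrm{sp}(Q_t)\le\delta^{-2}$.

For $j\le t$, let $w_j(x,a)$ be the mean of $r_j+\dots+r_{t-1}+Q_t$ given $(X_j,A_j)=(x,a)$. Then $w_t=Q_t$ and $\mathrm{sp}(w_j)\le1+(1-\delta)\,\mathrm{sp}(w_{j+1})$, so $\mathrm{sp}(w_j)\le\delta^{-2}$.

Reveal the agent's state-action pairs one at a time. The Doob martingale of its exposure has at most $T$ increments, each of conditional range at most $\delta^{-2}$. Apply Hoeffding's lemma to each increment and multiply over the agents. This gives the bound with $\sigma^2=NT\delta^{-4}$. ■

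**Proof of Theorem 4:** By induction, $u_{t+1}\ge e^{-\nu(T-t)}$, so $u_t(\lambda)$ is nonincreasing in $\lambda$. Equation (1) then gives

$$Q_t(x,\lambda)=-\nu(T+1-t)x+(N-x)\log u_t(\lambda).$$

Under a fixed schedule $\mathbf a$, each $S_t$ is a sum of $N$ independent bounded terms, and $\max_tE^{\mathbf a}[S_t]=-NI(\mathbf a)$.

For the upper bound, take a maximizing schedule. By assumption $\mathcal P(\mathbf a)<B$. Guard it at level $-NI(\mathbf a)+c_1\sqrt N$. For a large constant $c_1$, Chebyshev's inequality bounds the alarm probability by $(B-\mathcal P(\mathbf a))/(T\lambda_M^\beta)$. The guarded policy is thus feasible, and Theorem 1(b) bounds its cost.

For the lower bound, let $\Pi$ be feasible. The total power takes finitely many values. Markov's inequality, applied at the first such value above $B$ if there is one, shows that the power is at most $B$ with probability bounded away from zero. So some $\mathbf a$ with $\mathcal P(\mathbf a)\le B$ has $P^\Pi(\mathbf A=\mathbf a)\ge c_2$, where $c_2>0$ does not depend on $N$ or $\Pi$.

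The probability of a trajectory is a product of transition probabilities and of policy factors that are at most one. Hence, for any set $\mathcal E$ of state trajectories,

$$P^\Pi(\mathbf A=\mathbf a,\ \mathbf X\in\mathcal E)\le P^{\mathbf a}(\mathbf X\in\mathcal E).\tag{17}$$

Take a slot $t$ that attains $I(\mathbf a)$. By (17) and Chebyshev's inequality, $P^\Pi(S_t\ge-NI(\mathbf a)-c_3\sqrt N)\ge c_2/2$ for a large constant $c_3$. The bound $J(\Pi)\ge E^\Pi[e^{S_t}]$ completes the proof. ■

**Proof of Theorem 5:** Give the relays independent copies $G_i$ of $G$, independent of the policy's randomization. Relay $i$ receives the message in the $G_i$-th ON slot. By memorylessness this reproduces the model. Then

$$Z_j=\nu\sum_i(T+1-G_i)1_{\{G_i\le j\}}$$

is nondecreasing in $j$, and $\mu_0<\dots<\mu_T$. We define $\Delta_j$ using the count $\#\{i:G_i\le j\}$.

Let $\kappa$ be the number of ON slots used by a policy. Feasibility means $E[\kappa]\le n+\theta$. Postponing an ON slot cannot increase any $X_t$, so

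$$J(\Pi)\ge E[e^{-Z_\kappa}],\tag{18}$$

with equality if the ON slots come first. By Hoeffding's inequality, deviations of $Z_j$ of order $N$ have probability $e^{-\Omega(N)}$.

*Part (a).* This is a monotone stopping problem in the sense of [18]. OFF slots reveal nothing. So the event $\{\kappa>j\}$ is determined by the policy's randomization and the outcomes of the first $j$ ON slots. Given this information, $e^{-Z_j}-e^{-Z_{j+1}}$ has mean $\Delta_j$. For any $h\ge0$, therefore,

$$E[e^{-Z_\kappa}]=1-E\Big[\sum_{j<\kappa}(\Delta_j-h)\Big]-hE[\kappa].$$

Along every trajectory $Z_j$, the count and $\varphi_j$ are nondecreasing, so $\Delta_j$ is nonincreasing. A rule with threshold $h$ thus maximizes the sum on every trajectory. Choose $h\ge0$ with

$$E[\#\{j<T:\Delta_j>h\}]\le n+\theta\le E[\#\{j<T:\Delta_j\ge h\}].$$

Mix the strict and non-strict threshold rules so that $E[\kappa]=n+\theta$. By (18), this policy is optimal.

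*Part (b).* Use the first $n$ slots. Stop if $Z_n\ge z:=N(\mu_n+I_{\rm full})/2$, and otherwise stay ON to the end. Then $E[\kappa]\le n+e^{-\Omega(N)}$, so the policy is feasible for large $N$. Its failure probability is at most $e^{-z}+e^{-NI_{\rm full}}$. No policy does better than $e^{-NI_{\rm full}}$.

*Part (c).* The estimates follow the pattern of finite blocklength bounds [19]. Put $z=N\mu_n+\sigma_n\Phi^{-1}(\theta)\sqrt N$. By the Berry–Esseen theorem [20, Vol. II, Ch. XVI], the distribution function of $Z_n$ is uniformly within $O(N^{-1/2})$ of its normal approximation. Hence every unit interval has probability $O(N^{-1/2})$. Also, for a large constant $c_1$ and large $N$,

$$P(Z_n<z-c_1)\le\theta-N^{-1/2},\qquad P(Z_n\le z+c_1)\ge\theta+2N^{-1/2}.\tag{19}$$

Fix $0<\varepsilon<\min\{\mu_{n+1}-\mu_n,\ \mu_n-\mu_{n-1}\}$.

For the upper bound, stay ON until the first $j\ge n$ with $Z_j\ge z-c_1$, or until $T$ if there is none. Since $P(\kappa>n+1)\le e^{-\Omega(N)}$, (19) shows that the policy is feasible for large $N$. Its failure probability is at most

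$$E[e^{-Z_n};Z_n\ge z-c_1]+E\big[e^{-\max\{Z_{n+1},\,z-c_1\}}\big]+E[e^{-Z_T}].$$

Summing over unit intervals bounds the first term by $O(N^{-1/2}e^{-z})$. The second is at most $e^{-z+c_1}P(Z_{n+1}<z+\varepsilon N)+e^{-z-\varepsilon N}$, and the third equals $e^{-NI_{\rm full}}$. Both are at most $e^{-z-\Omega(N)}$.

For the lower bound, it suffices to consider feasible policies with $J(\Pi)\le e^{-z}$. By (18),

$$P(\kappa<n)\le e^{-\varepsilon N}+P(Z_{n-1}>z-\varepsilon N)\le e^{-\Omega(N)}.$$

Since $E[\kappa]\ge nP(\kappa\ge n)+P(\kappa>n)$, we get $P(\kappa>n)\le\theta+e^{-\Omega(N)}$. By (19), the event $\{\kappa\le n,\ Z_n\le z+c_1\}$ has probability at least $N^{-1/2}$ for large $N$. Then (18) gives $J(\Pi)\ge N^{-1/2}e^{-z-c_1}$.

*Part (d).* Feasibility implies $P(\kappa\le n)\ge c_0:=(1-\theta)/(n+1)$. In a feasible mixture, the components with $P(\kappa\le n)\ge c_0/2$ have total weight at least $c_0/2$. By (c), it suffices to show that every such Markov component $\Pi=(\pi_t)$ satisfies

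$$J(\Pi)\ge e^{-N(\mu_n-\varepsilon)-o(N)},\tag{20}$$

uniformly, for some fixed $\varepsilon>0$. Such a policy uses some schedule $\mathbf a$ with at most $n$ ON slots with probability at least $c_2:=c_02^{-T-1}$.

Suppose that $\mathbf a$ is not ON in all of the first $n$ slots. Then $E^{\mathbf a}[\nu\sum_tX_t]/N<\mu_n$. There are finitely many schedules, so (17) and Chebyshev's inequality give (20).

Otherwise $\mathbf a$ is ON exactly in the first $n$ slots. Write $m_j=1-e^{-\lambda j}$. We have

$$c_2\le\sum_xP^{\mathbf a}(X_n=x)\prod_{t=n}^{T-1}\pi_t(x,\mathrm{OFF}).$$

So for large $N$ there is $x^*$ with $|x^*-Nm_n|\le N^{2/3}$ and $\prod_{t=n}^{T-1}\pi_t(x^*,\mathrm{OFF})\ge c_2/2$.

We now reach $x^*$ along a slower trajectory. For a small $\alpha>0$, set

$$x_1=\lfloor N(m_1-\alpha)\rfloor,\qquad x_j=\lfloor Nm_j\rfloor\ \ (1<j<n),\qquad x_n=x^*.$$

This uses $n\ge2$. Let $\mathcal E$ be the event that $\#\{i:G_i\le j\}=x_j$ for $j=1,\dots,n$. Up to $o(1)$, the corresponding multinomial proportions differ from their means by $-\alpha$ in the first cell and $+\alpha$ in the second. Stirling's formula gives $P(\mathcal E)\ge e^{-c_3\alpha^2N-o(N)}$, with $c_3$ independent of $\alpha$. On $\mathcal E$, we have $Z_n\le N(\mu_n-\nu\alpha)+o(N)$.

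Condition on the $G_i$, in $\mathcal E$. If an $n$-th ON slot occurs, it ends in state $x^*$ at a time $t\ge n$. Being Markov, the policy then stays OFF to the end with probability at least $c_2/2$. Hence $P(\kappa\le n\mid\mathcal E)\ge c_2/2$, and (18) gives

$$J(\Pi)\ge\exp\big(-N(\mu_n-\nu\alpha+c_3\alpha^2)-o(N)\big).$$

Choosing $\alpha$ small, with $\alpha<\nu/c_3$, proves (20). ■
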